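Claude

*Autonomous unpublished manuscript*

UDC 519.95

# ON THE STABILITY OF CLASSIFICATION ALGORITHMS UNDER FUNCTIONAL RESTRICTIONS

This note concerns universal restrictions in the algebraic approach to classification ([1], [2]). Rudakov [1] described symmetric and functional restrictions and found when correct algorithms satisfying them exist. His criteria do not say how such an algorithm responds to a perturbation of the initial information. Stability estimates have been obtained for particular models of algorithms (see [3]). Here we ask how much instability is forced by the restrictions themselves.

Without restrictions this is the Lipschitz extension problem. In Hilbert spaces a mapping extends with the same Lipschitz constant [4], and this remains true under symmetric restrictions [5]. For $N$ points of a metric space and values in a Banach space, the loss is at most of order $\log N/\log\log N$ ([6], [7]) and can be of order $\sqrt{\log N}$ [8]. Under a functional restriction each output entry may depend only on a prescribed window of the input, and certain entries must be computed by the same function. The simplest example is causality, where the windows are nested; the fitting of causal nonexpansive mappings to data is considered in [9]. In general the windows form an arbitrary partially ordered set.

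We show that the loss of stability is governed by the Greene–Kleitman numbers $w_1\le w_2\le\cdots$ of the sets of windows containing a given entry. Let the data be $N$ pairs of matrices with $n$ entries each, and measure the loss against the bound obtained by comparing the data window by window.

The main results concern *transitive* signatures, in which a common function is prescribed only at positions that are equivalent under the group of the signature. The entries may lie in any metric space and the answers in any normed space. One explicit formula then gives a correct algorithm whose Lipschitz constant exceeds the bound by a factor $O(\sqrt{w_1}\log^2 2Nn)$ (Theorem 1). Suppose in addition that each window contains just one minimal window, and that $N\ge2$ is at least the number of positions sharing any one function. Then the same formula attains the exact order $\sqrt{w_{\lfloor\log N\rfloor}}$ of the loss of stability at the given matrices (Theorems 2 and 3).

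For $N\ge 2$ a loss of $\sqrt{w_1}$ occurs for every signature. Unless $\mathrm P=\mathrm{NP}$, no criterion computable in polynomial time improves its exponent in general (Theorem 4). Finally, in Hilbert spaces we find the exact loss for every admissible signature when $N$ is unbounded. We also show there that, on problems with a single matrix, the $\Gamma$-complete functional categories of [1] are as stable as the corresponding symmetric ones.

Let $S$ be the set of the $n=ql$ positions, or *cells*, of a $q\times l$ matrix. A functional signature $\varphi$ assigns to each cell $s$ a linearly ordered *window* $W(s)\subseteq S$ and a label $\lambda(s)$. Cells with equal labels have windows of equal size. For $\lambda(s)=\lambda(s')$, let $\theta_{ss'}:W(s)\to W(s')$ be the order-preserving bijection. The admissibility conditions of [1] are as follows:

- $s\in W(s)$, and $r\in W(s)$ implies $W(r)\subseteq W(s)$;
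- the map $\theta=\theta_{ss'}$ takes $s$ to $s'$, preserves labels, and coincides on $W(r)$ with $\theta_{r,\theta r}$ for every $r\in W(s)$.

All signatures below are admissible. The morphisms $u:A^S\to B^S$ of the category $\Phi$ are the mappings $u_s(z)=f_{\lambda(s)}(z|_{W(s)})$, where the restriction is read as an ordered tuple. The group $\sigma_\varphi$ consists of the label-preserving permutations $\gamma$ of $S$ that coincide on each $W(s)$ with $\theta_{s,\gamma s}$.

Let $(A,d)$ be a metric space and $B$ a normed space. For $D\subseteq S$ put
$$d_D(z,z')^2=\sum_{s\in D}d(z_s,z'_s)^2,\qquad \|y\|_D^2=\sum_{s\in D}|y_s|^2 .$$
The subscript is omitted when $D=S$. Logarithms are binary, and $c$ denotes absolute constants.

DEFINITION 1. A *problem of length* $N$ is a list of pairs $(x^i,y^i)\in A^S\times B^S$, $1\le i\le N$. A morphism $u$ is *correct* if $u(x^i)=y^i$ for all $i$. We denote by $K$ the infimum of the Lipschitz constants of the correct morphisms of $\Phi$. We denote by $K_0$ the infimum of the numbers $k$ for which some morphism of $\Phi$ satisfies $\|u(z)-y^i\|\le k\,d(z,x^i)$ for all $z$ and $i$. Finally, $L$ is the least number such that
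$$\|y^i-y^{i'}\circ\theta_{ss'}\|_{W(s)}\le L\,d_{W(s)}(x^i,x^{i'}\circ\theta_{ss'})\tag{1}$$
for all $i,i'$ and all $s,s'$ with equal labels.

Thus $K$ measures stability everywhere and $K_0$ measures stability at the given matrices, while $L$ is computed directly from the data. We consider only problems with $L<\infty$.

LEMMA 1. $L\le K_0\le K$.

PROOF. Let $z$ equal $x^{i'}\circ\theta_{ss'}$ on $W(s)$ and $x^i$ elsewhere. By admissibility, a correct morphism satisfies $u(z)=y^{i'}\circ\theta_{ss'}$ on $W(s)$. Comparing $z$ with $x^i$ gives the first inequality. The second is immediate. ∎

DEFINITION 2. The number $w_k=w_k(\varphi)$ is the largest size of a family of distinct windows that have a common cell and include no $k+1$ windows linearly ordered by inclusion. Here windows are compared as sets.

Such a family is a union of $k$ antichains. Hence $w_{k+k'}\le w_k+w_{k'}$, and in particular $w_k\le kw_1$. The number $w_n$ is the largest number of distinct windows containing one cell.

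A *chain* is a set $C$ of cells whose windows are nested, and $|C|$ denotes the number of distinct windows among them. Put $U(r)=\{s:r\in W(s)\}$. The Greene–Kleitman theorem [10] states that, in a finite ordered set, the largest size of a subset without a chain of $k+1$ elements equals the minimum of $\sum\min(k,|C|)$ over all partitions into chains. Consequently, for every $k$, each $U(r)$ has a partition into chains with
$$\sum_C\min(k,|C|)\le w_k.\tag{2}$$

DEFINITION 3. A signature is *transitive* if $\sigma_\varphi$ acts transitively on each set of cells with a common label. It is *rooted* if each window contains exactly one window that is minimal under inclusion. The largest number of cells with a common label is denoted by $\mu$.

Every signature with distinct labels is transitive, so any system of windows can occur. Such a signature on the columns, repeated in $q$ homogeneous and independent rows, is also transitive.

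We now construct the algorithm. Put
$$p=\max\{4,\lceil\log N\mu\rceil\},\qquad \nu=Nn,\qquad \varepsilon=1/(5\nu).$$
Let $E\subseteq A$ be the set of all entries of the matrices $x^i$, so that $|E|\le\nu$, and let $\delta(a)$ be the distance from $a$ to $E$. For $a\in A$ and $b\in E$, let $g(a,b)$ be the Lebesgue measure of the set
$$[0,d(a,b)]\setminus\bigcup_{b'\in E}\bigl((1-\varepsilon)d(b',b),\,(1+\varepsilon)d(b',b)\bigr).$$

LEMMA 2. *The function $g(\cdot,b)$ is 1-Lipschitz, and $d/2\le g\le d$. If $d(a,b)>10\nu\delta(a)$, then $g(\cdot,b)$ is constant near $a$.*

PROOF. The Lipschitz property and the upper bound are clear. The deleted intervals that meet $[0,t]$ have total length at most $2\varepsilon\nu t/(1-\varepsilon)\le t/2$, which gives the lower bound. Under the last hypothesis, a point $b'\in E$ nearest to $a$ satisfies
$$|d(a,b)-d(b',b)|<\varepsilon d(a,b)/2\le\varepsilon d(b',b).$$
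Thus $d(a,b)$ lies in a deleted open interval. ∎

For a matrix $z$, a cell $s$, and a pair $(i,s')$ with $\lambda(s')=\lambda(s)$, put
$$\rho_s(i,s')^2=\sum_{r\in W(s)}g\bigl(z_r,x^i_{\theta_{ss'}r}\bigr)^2,\qquad 
u_s(z)=\frac{\sum_{i,s'}\rho_s(i,s')^{-p}\,y^i_{s'}}{\sum_{i,s'}\rho_s(i,s')^{-p}}.\tag{3}$$
If some $\rho_s(i,s')$ vanishes, put $u_s(z)=y^i_{s'}$; by (1) this is unambiguous. The value $u_s(z)$ depends only on $\lambda(s)$ and the tuple $z|_{W(s)}$. Therefore $u$ is a correct morphism of $\Phi$.

Formula (3) is Shepard's interpolation [11] with a modified distance. The modification makes it insensitive to entries that are already very close to the data. The formula does not refer to any partition into chains, so in its analysis we may use a different partition (2) for each cell $r$.

THEOREM 1. *Let $\varphi$ be transitive, $A$ a metric space, and $B$ a normed space. The Lipschitz constant of the morphism* (3), *and hence $K$, is at most*
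$$c\,p\sqrt{w_p\log 2Nn}\;L .$$
*In particular, $K\le c\sqrt{w_1}\,\log^2(2Nn)\,L$.*

THEOREM 2. *Under the same assumptions, $K_0\le c\sqrt{w_p\log 2n}\;L$. If $\varphi$ is also rooted, then $K_0\le c\sqrt{w_p}\;L$. Both bounds hold for the morphism* (3).

Formula (3) is linear in the $y^i$, so in the proofs we may assume $L\le1$.

Let $J=\{1,\dots,N\}\times\sigma_\varphi$, and let $\mathbf E$ denote the average over $J$. For $j=(i,\gamma)$ put $x^j=x^i\circ\gamma$ and $y^j=y^i\circ\gamma$. By (1),
$$\|y^j-y^{j'}\|_{W(s)}\le d_{W(s)}(x^j,x^{j'})\qquad(j,j'\in J,\ s\in S).\tag{4}$$
Put $\rho_{sj}=\rho_s(i,\gamma s)$. Then $\rho_{sj}^2=\sum_{r\in W(s)}g(z_r,x^j_r)^2$, and hence
$$\rho_{sj}\le d_{W(s)}(z,x^j)\le2\rho_{sj}.$$
By transitivity, $(i,\gamma s)$ is uniformly distributed over the pairs occurring in (3), and there are at most $2^p$ such pairs.

If all $\rho_{sj}$ are positive, define
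$$m_s=(\mathbf E\rho_{sj}^{-p})^{-1/p},\qquad \pi_{sj}=(m_s/\rho_{sj})^p.$$
Then $\mathbf E\pi_{sj}=1$ and $u_s(z)=\mathbf E\pi_{sj}y^j_s$. Moreover,
$$\min_j\rho_{sj}\le m_s\le2\min_j\rho_{sj},\qquad \mathbf E\pi_{sj}\rho_{sj}^2\le m_s^2,\tag{5}$$
the last inequality being Jensen's. If some $\rho_{sj}$ vanishes, put $m_s=0$. Both $\rho_{sj}$ and $m_s$ are nondecreasing functions of the set $W(s)$.

The next lemma counts the halvings of the total weight, as in the analysis of weighted majority voting [12].

LEMMA 3. *Let $C$ be a chain with $R\le m_s<2R$ for all $s\in C$, where $R>0$. Let $j_0$ minimize $\rho_{sj}$ for the largest window of $C$. Then*
$$\sum_{s\in C}\mathbf E\,\pi_{sj}|y^j_s-y^{j_0}_s|^2\le1600\min(p,|C|)\,R^2 .$$

PROOF. By (5) and monotonicity, $\rho_{sj_0}<2R\le4\rho_{sj}$ for all $s\in C$ and $j\in J$. Hence (4) gives
$$\|y^j-y^{j_0}\|_{W(s)}\le 2\rho_{sj}+2\rho_{sj_0}\le10\rho_{sj}.\tag{6}$$
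Divide $C$ into at most $\min(p,|C|)$ groups, in each of which $m_s^p$ varies by a factor of at most 2. Number the cells of one group $1,2,\dots$ in nondecreasing order of their windows.

Fix $j$, and put $a_t=|y^j_t-y^{j_0}_t|^2$, $\alpha_t=a_1+\dots+a_t$, and $\Lambda=100\rho_{1j}^2$. By (6), $\alpha_t\le100\rho_{tj}^2$. Since $p\ge4$,
$$\pi_{tj}\le2\pi_{1j}(\rho_{1j}/\rho_{tj})^p\le2\pi_{1j}\min\{1,(\Lambda/\alpha_t)^2\}.$$
It follows that
$$\sum_t\pi_{tj}a_t\le2\pi_{1j}\int_0^\infty\min\{1,(\Lambda/\alpha)^2\}\,d\alpha=400\,\pi_{1j}\rho_{1j}^2 .$$
By (5), the average of the right side is at most $400m_1^2\le1600R^2$. Now sum over the groups. ∎

LEMMA 4. *Let $C$ be any chain, with largest window $W$. For all $z$ and all $j\in J$,*
$$\|u(z)-y^j\|_C\le c\sqrt{\min(p,|C|)}\;d_W(z,x^j).$$

PROOF. Put $D=d_W(z,x^j)$. By (5), $m_s\le2D$ on $C$. Let $C_0$ be the part of $C$ where $m_s=0$, and put $R_0=0$; if this part is empty, omit the index 0 below. Divide the rest of $C$ into nonempty layers $C_1,\dots,C_b$ on which $R_t\le m_s<2R_t$, where $R_1<\dots<R_b\le2D$ are integral powers of 2.

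The largest windows $W_t$ of the layers increase with $t$. Let $j_t$ minimize $\rho_{sj}$ for the window $W_t$, so that $d_{W_t}(z,x^{j_t})\le4R_t$. Put $j_{b+1}=j$ and $R_{b+1}=2D$. Lemma 3, convexity, and (4) give
$$\|u(z)-y^{j_t}\|_{C_t}\le40\sqrt{\min(p,|C|)}\,R_t,\qquad \|y^{j_t}-y^{j_{t+1}}\|_{W_t}\le8R_{t+1}.$$
For $t=0$ the first inequality holds by the definition of $u$.

On $C_t$ write
$$u(z)-y^j=(u(z)-y^{j_t})+\sum_{t'=t}^b(y^{j_{t'}}-y^{j_{t'+1}}).$$
The term with index $t'$ is used only on $W_{t'}$. The lemma now follows from the triangle inequality, because $R_1+\dots+R_{b+1}\le6D$. ∎

PROOF OF THEOREM 1. Formula (3) involves only distances, and $A$ embeds isometrically in a normed space. We may therefore assume that $A$ is normed.

Let $z$ move along a segment with constant velocity, and let $v_r$ be the speed of its entry $z_r$. If $z|_{W(s)}$ is constant, so is $u_s$, and we disregard this cell. For any other cell, $m_s$ vanishes at only finitely many points of the segment. The function $u_s$ is locally Lipschitz away from these points, and it is continuous at them by Lemma 4 with $C=\{s\}$. Its values lie in a finite-dimensional space. It therefore suffices to bound the derivative $\dot u$ almost everywhere.

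For $r\in W(s)$ put $\delta_r=\delta(z_r)$ and
$$\kappa_{rs}=\min\{1,(n\nu\delta_r/m_s)^2\},\qquad \beta_s^2=\sum_{r\in W(s)}\kappa_{rs}v_r^2 .$$
With $g_r=g(z_r,x^j_r)$ we have
$$\dot\rho_{sj}=\sum_{r\in W(s)} g_r\dot g_r/\rho_{sj},\qquad |\dot g_r|\le v_r.$$
By the Cauchy–Schwarz inequality, the terms with $\kappa_{rs}=1$ contribute at most $\beta_s$ in absolute value. By Lemma 2, $g_r\le10\nu\delta_r$ whenever $\dot g_r\ne0$. Hence, by (5), each remaining term is at most
$$20\nu\delta_rv_r/m_s=20\sqrt{\kappa_{rs}}\,v_r/n\le20\beta_s/n$$
in absolute value. Thus $|\dot\rho_{sj}|\le21\beta_s$ for every $j$.

Differentiating $\pi_{sj}=\rho_{sj}^{-p}/\mathbf E\rho_{sj}^{-p}$, we obtain
$$|\dot\pi_{sj}|\le2p\,\pi_{sj}\max_{j'}|\dot\rho_{sj'}/\rho_{sj'}|\le84p\,\pi_{sj}\beta_s/m_s .$$
Since $\mathbf E\dot\pi_{sj}=0$, we have $\dot u_s=\mathbf E\dot\pi_{sj}(y^j_s-b)$ for every $b\in B$. Put $V_s=\inf_b\mathbf E\pi_{sj}|y^j_s-b|^2$. Then
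$$\|\dot u\|^2\le cp^2\sum_s\frac{\beta_s^2V_s}{m_s^2}
=cp^2\sum_rv_r^2\sum_{s\in U(r)}\kappa_{rs}\frac{V_s}{m_s^2}.\tag{7}$$

Fix $r$. If $\delta_r=0$, the inner sum vanishes. Otherwise $m_s\ge\delta_r/2$ for every $s\in U(r)$. For $t=0,1,\dots$ consider the cells of $U(r)$ with
$$2^{t-1}\delta_r\le m_s<2^t\delta_r .$$
Apply Lemma 3 to their intersection with each chain of a partition (2) with $k=p$. It shows that the sum of $V_s/m_s^2$ over these cells is at most $1600w_p$. On the same cells, $\kappa_{rs}\le\min\{1,(2n\nu/2^t)^2\}$.

The sum of these last bounds over $t$ is at most $\log(2n\nu)+3\le c\log 2Nn$. Hence (7) yields
$$\|\dot u\|^2\le cp^2w_p\log(2Nn)\sum_rv_r^2,$$
which is the first assertion. The second follows from $w_p\le pw_1$ and $p\le c\log 2Nn$. ∎

PROOF OF THEOREM 2. First let $\varphi$ be rooted. The sets $U(r)$ corresponding to the minimal windows partition $S$, and each of them contains the windows of all its cells. By Lemma 4 and (2),
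$$\|u(z)-y^i\|^2_{U(r)}\le c\,w_p\,d_{U(r)}(z,x^i)^2.$$
Summation gives the assertion.

In the general case put $v_r=d(z_r,x^i_r)$, $D_s=d_{W(s)}(z,x^i)$, and $\eta_s=|u_s(z)-y^i_s|$. If $D_s=0$, then $\eta_s=0$. Otherwise the cells $r\in W(s)$ with $v_r^2\ge D_s^2/(2n)$ account for at least half of $D_s^2$. Therefore
$$\sum_s\eta_s^2\le2\sum_{r:\,v_r>0}v_r^2\sum_{\substack{s\in U(r)\\ v_r\le D_s\le\sqrt{2n}\,v_r}}\frac{\eta_s^2}{D_s^2}.$$
Split the inner sum into at most $c\log2n$ parts, in each of which $D_s$ varies by a factor of at most 2. By Lemma 4 and (2), each part is at most $cw_p$. ∎

The numbers $w_k$ also give lower bounds, and these require no assumptions on the signature.

THEOREM 3. *Let $\varphi$ be any admissible signature, and let $k\ge1$.*

a) *There is a problem of length $2^{k-1}+1$ with $A=B=\mathbf R$, $L\le1$, and $K\ge\sqrt{w_k}$.*

b) *There is a problem of length $2^k$ with $A$ Euclidean, $B=\mathbf R$, $L\le1$, and $K_0\ge\frac12\sqrt{w_k}$.*

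PROOF. Take a family of $w_k$ windows as in Definition 2, with common cell $r$. For each window of the family, *mark* one cell having that window. For any cell $s$, let $h(s)$ be the largest length of a nested sequence of distinct windows of the family that are strictly contained in $W(s)$.

Then $h(r)=0$, and $h(s)\le k-1$ for marked $s$. If $t\in W(s)$, then $h(t)\le h(s)$, and the inequality is strict when $t$ is marked and $W(t)\ne W(s)$.

All answers at unmarked cells will be zero. Let $T$ be sufficiently large. Number the cells, and add $T^2$ times the number of the cell to the corresponding entry of every input matrix below. This shift, which we omit from the notation, ensures (1) whenever $s\ne s'$. It remains to check (1) for $s=s'\in U(r)$, since the other windows contain no marked cells.

a) For $a=0,\dots,2^{k-1}$ put $x^a_r=a$. For $s\ne r$ put $x^a_s=0$ if $2^{h(s)}$ divides $a$, and $x^a_s=Ta$ otherwise. At a marked cell, let $y^a_s$ be the distance from $a$ to $2^{h(s)+1}\mathbf Z$.

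Let $a\ne b$. If $2^{h(s)}$ does not divide both numbers, then $|x^a_s-x^b_s|\ge T$. If it divides both, then $y^a$ and $y^b$ vanish at the marked cells with strictly smaller windows. They thus differ in at most one cell of $W(s)$, and by at most $|a-b|$. Hence $L\le1$.

Let $z^a$ have entry $a$ at $r$ and zeros elsewhere, and let $u$ be correct. If $s$ is marked and $2^{h(s)}$ divides $a$, then $z^a=x^a$ on $W(s)$. So along the multiples of $2^{h(s)}$, the value $u_s(z^a)$ alternates between $0$ and $2^{h(s)}$. Its total variation is at least $2^{k-1}$, and therefore
$$\sum_{a=1}^{2^{k-1}}|u_s(z^a)-u_s(z^{a-1})|^2\ge2^{k-1}.$$
Summing over the marked cells gives $K^2\ge w_k$.

b) Let $A=\mathbf R\oplus\mathbf R^{2^k}$, and let $e_a$, $a\in\{0,1\}^k$, be an orthonormal basis of the second summand. Put $x^a_r=e_a$. For $s\ne r$ put $x^a_s=T\sum_{t\le h(s)}2^ta_t\in\mathbf R$. At a marked cell put $y^a_s=a_{h(s)+1}$.

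If $a$ and $b$ differ in their first $h(s)$ digits, then $|x^a_s-x^b_s|\ge T$. Otherwise $\|y^a-y^b\|_{W(s)}\le1$, while $|e_a-e_b|=\sqrt2$ for $a\ne b$. Hence $L\le1$.

Obtain $z^a$ from $x^a$ by replacing $e_a$ with $0$, so that $d(z^a,x^a)=1$. For any morphism $u$, the value $u_s(z^a)$ depends only on the first $h(s)$ digits of $a$. For uniformly random $a$, the mean square error at each marked cell is therefore at least $1/4$. Thus $K_0^2\ge w_k/4$. ∎

Let $e(\varphi,N)$ and $e_0(\varphi,N)$ be the least constants such that $K\le eL$ and $K_0\le e_0L$ for all problems of length $N$, over all metric $A$ and normed $B$.

COROLLARY. *Let $\varphi$ be transitive and $N\ge2$. Then*
$$\sqrt{w_1}\le e(\varphi,N)\le c\sqrt{w_1}\,\log^2 2Nn .$$
*If in addition $\varphi$ is rooted and $N\ge\mu$, then*
$$\tfrac12\sqrt{w_{\lfloor\log N\rfloor}}\le e_0(\varphi,N)\le c\sqrt{w_{\lfloor\log N\rfloor}} .$$

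PROOF. A problem can be lengthened by repeating a pair, so Theorem 3 gives the lower bounds. The first upper bound is Theorem 1. For the second, put $k=\lfloor\log N\rfloor$. Then $p\le4k$, so $w_p\le4w_k$, and Theorem 2 applies. ∎

REMARK. Consider a single matrix with $q\ge2$ homogeneous and independent rows and a rooted system of windows on its distinctly labeled columns. Here $N=1$ and $\mu=q$. The matrices of Theorem 3b can be written as its rows. Together with Theorem 2, this shows that $e_0(\varphi,1)$ has the exact order $\sqrt{w_{\lfloor\log q\rfloor}}$.

One might hope to remove the factor $\sqrt{w_1}$ by replacing (1) with a more elaborate test. The following theorem limits this possibility.

THEOREM 4. *For every $\epsilon>0$ it is NP-hard to approximate $K$ within a factor $w_1^{1/2-\epsilon}$, given the signature and the problem. This holds even when all labels are distinct, $A=B=\mathbf R$, and the data are integers.*

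PROOF. Take a graph with vertices $1,\dots,w$, where $w\ge2$, and with independence number $\alpha$. The cells are the vertices, the edges, and one further cell $o$. The window of a vertex $v$ consists of $v$, $o$, and the edges at $v$. Every other cell is its own window. Then $w_1=w$.

For each vertex $v$ and each $b\in\{0,1\}$, take the input with entry $b$ at $o$ and entries $2wv$ elsewhere. Its answer is $b$ at $v$ and zero elsewhere.

If $I$ is an independent set, the sets $W(v)\setminus\{o\}$, $v\in I$, are disjoint. Fill each of them with the corresponding number $2wv$. Changing $z_o$ from 0 to 1 then changes the value of any correct morphism by 1 at every $v\in I$. Hence $K\ge\sqrt\alpha$.

Conversely, put
$$\psi_v(z)=\max\Bigl\{0,\;1-\frac1w\max_{s\in W(v)\setminus\{o\}}|z_s-2wv|\Bigr\},\qquad u_v(z)=\chi(z_o)\psi_v(z),$$
where $\chi$ is the projection of $\mathbf R$ onto $[0,1]$. Put $u_s=0$ at the other cells. This morphism is correct. For every $z$ the vertices with $\psi_v(z)>0$ form an independent set, so $\|\psi(z)\|\le\sqrt\alpha$. The vector function $\psi$ is 1-Lipschitz. Hence $K\le\sqrt\alpha+1\le2\sqrt\alpha$.

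It remains to apply Zuckerman's theorem [13], which states that for every $\epsilon>0$ it is NP-hard to approximate $\alpha$ within a factor $w^{1-\epsilon}$. ∎

We turn to Hilbert spaces, where the loss for problems of unbounded length can be found exactly.

THEOREM 5. *Let $\varphi$ be any admissible signature, and let $A$ and $B$ be Hilbert spaces. Then $K\le\sqrt{w_n}\,L$ for problems of every length. For each $\varphi$ this constant is best possible, already for $A=B=\mathbf R$.*

PROOF. Sharpness is Theorem 3a with $k=n$.

Call the set of all cells with a given window a *block*. Fix a block $Q$ with window $W$, and a cell $s\in Q$. Let $\Theta$ be the set of all maps $\theta_{ss'}$. By admissibility, $\Theta$ does not depend on the choice of $s\in Q$, and its members map $Q$ onto blocks. Those that preserve $Q$ form a group $H$. Two members with the same image of $Q$ differ by right multiplication by an element of $H$.

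By (1), the correspondence $x^i\circ\theta\mapsto(y^i\circ\theta)|_Q$, $\theta\in\Theta$, is $L$-Lipschitz. By [4] it extends to an $L$-Lipschitz mapping $F:A^W\to B^Q$. Replace $F(z)$ by the average of $F(z\circ\eta)\circ\eta^{-1}$ over $\eta\in H$. The new mapping is still an $L$-Lipschitz extension, and it commutes with $H$.

Consequently the formula $(u(z)\circ\theta)|_Q=F(z\circ\theta)$ defines $u$ consistently on all cells whose labels occur in $Q$. Repeating the construction for the remaining labels, we obtain a correct morphism of $\Phi$. On each block $Q'$ with window $W'$ it satisfies
$$\|u(z)-u(z')\|_{Q'}\le L\,d_{W'}(z,z').$$
Square and sum over the blocks, using that each cell lies in at most $w_n$ windows. ∎

In particular, Kirszbraun's theorem holds in $\Phi$ with no loss if and only if any two windows are equal or disjoint.

Finally we return to the question with which [1] ends. Let $\Sigma_\varphi\supseteq\Phi$ be the symmetric category of mappings commuting with $\sigma_\varphi$. By [1, Theorem 4], $\Phi$ is $\Gamma$-complete in $\Sigma_\varphi$ (that is, has the same bases) if and only if every cell whose window is strictly contained in another window has a label shared with no other cell.

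THEOREM 6. *Let $\Phi$ be $\Gamma$-complete in $\Sigma_\varphi$, and let $A$ and $B$ be Hilbert spaces. For every problem $(x,y)$ of length 1, the number $K$ equals the infimum $K_\Sigma$ of the Lipschitz constants of the correct morphisms of $\Sigma_\varphi$.*

PROOF. Replace the window of each cell by its block, with the induced order. This gives an admissible signature $\varphi'$ with $\Phi'\subseteq\Phi$ and $w_n(\varphi')=1$. Let $L'$ be its constant (1). By Theorem 5, $K_\Sigma\le K\le L'$, so it suffices to show that $L'\le K_\Sigma$.

Let $s\ne s'$ have equal labels and blocks $Q,Q'$, and put $\theta=\theta_{ss'}$. The map $\theta$ moves every cell of $Q$, since otherwise it would be the identity. So every cell of $Q\cup Q'$ shares its label with another cell. By the criterion above, $Q\cup Q'$ meets no window of any other block. By the same criterion, the cells of $W(s)\setminus Q$ have unshared labels, and so they are fixed by $\theta$.

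Let $\gamma$ act as $\theta$ on $Q$, as $\theta^{-1}$ on $Q'$ if $Q'\ne Q$, and identically elsewhere. Then $\gamma\in\sigma_\varphi$, and hence
$$\|y-y\circ\gamma\|\le K_\Sigma\,d(x,x\circ\gamma).$$
Up to a common factor $\sqrt2$ when $Q'\ne Q$, this is inequality (1) for $\varphi'$ with constant $K_\Sigma$. ∎

Three questions are not settled here: the least power of the logarithm in Theorem 1, the need for the factor $\sqrt{\log 2n}$ in Theorem 2 for signatures that are not rooted, and the validity of the bounds of these two theorems without transitivity.
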